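# FIXED-DURATION ENDPOINTS IDENTIFY SHARED GENERATORS WITHOUT GROUP LABELS OR FIXED COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared-generator flows describe each transition by integrating a combination of a few vector fields. Anonymous (2026) determined which activation patterns identify these fields when the observations are short-time, grouped by pattern, and expressed in fixed coordinates. We remove all three premises. The learner sees a pool of endpoint maps through an unknown continuous injective encoder. The codes are hidden and may be arbitrarily large, and those of each pattern fill an open set. We prove that every equally sparse model with no more fields that reproduces these endpoints is conjugate to the true model through the encoder. The codes can differ only by a permutation and by the basis changes that short-time data already leave open. The result covers every independent family of locally Lipschitz fields whose combinations have complete flows. It needs no genericity, commutation, or bound on duration. For an analytic model class with $p$ parameters, $p+1$ random transitions per pattern suffice, each observed at $s+1$ states, where $s$ fields are active. Counterexamples show that neither count can be lowered in general, that codes on a hypersurface are not enough, and that one spare active field can destroy identification.

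## 1 INTRODUCTION

Imagine a collection of before-and-after measurements. Each intervention switched on a few mechanisms and let them act for a long time. Nobody recorded which mechanisms were active or how strongly, and the states are available only as images. Do the measurements determine the mechanisms?

Anonymous (2026, Theorem 1) answers this question for much more informative observations. If initial velocities are available and sorted by active set, each group reveals a linear space of fields. The remaining ambiguity is a matrix group with an explicit zero pattern. It reduces to scaling exactly when each mechanism appears somewhere without each other mechanism. That paper points out that its endpoint benchmarks do not satisfy these premises.

Endpoints are harder for two reasons. They depend nonlinearly on the code, so a group reveals a curved family of maps. Also, a time-one map can have many generators: a full rotation has the same endpoints as no motion. A competing model may choose new fields, new coordinates, and a new code for every transition.

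We show that this freedom creates no additional ambiguity. A single endpoint map can hide its generator, but an $s$-dimensional patch of endpoint maps determines the $s$-dimensional space of generators behind it. The patch can be arbitrarily small and arbitrarily far from zero control.

Our contributions are:

- **The exact ambiguity of pooled endpoints.** Theorem 1 characterizes all equally sparse models that fit fixed-duration, ungrouped observations in unknown coordinates. Corollary 1 covers unknown sparsity.
- **Rigidity of time-one maps.** Theorem 2 turns agreement of endpoints, under an arbitrary matching of codes, into agreement of whole flows under a linear matching.
- **Finite data and sharp boundaries.** Theorem 3 gives sample counts for analytic classes, including tanh networks. Proposition 1 shows that the excitation, sparsity, and sample requirements cannot simply be relaxed.

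## 2 RELATED WORK

The closest result is Theorem 1 of Anonymous (2026). Its residual group is the unit group of a structural matrix algebra (Akkurt et al., 2005). Its separation condition is the singleton intersection property of Garfinkle & Hillar (2019). Dictionary learning handles pooled samples that are linear in the code (Hillar & Sommer, 2015; Cohen & Gillis, 2019; Garfinkle & Hillar, 2019). We borrow its pigeonhole argument over supports. The new step is to recover the linear spaces from nonlinear endpoints.

Transport operators fit exponentials of sparse matrix combinations (Culpepper & Olshausen, 2009), which is the case of linear fields. Song et al. (2024) learn sparse combinations of nonlinear fields. Their identifiability argument treats the displacement as linear in those fields. Sampling theorems control aliasing through conditions on the spectrum and the sampling period (Yue et al., 2016; Zeng et al., 2022). We allow every individual transition to be aliased.

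With unknown coordinates, Ahuja et al. (2022a) show that an encoder is determined up to maps that conjugate each true mechanism to some candidate mechanism. We determine how such maps act on the codes of shared-generator flows. Ahuja et al. (2022b) identify latent variables from sparse translations, using group labels for block perturbations. Their result needs few perturbations, but concerns constant, commuting fields. Liu et al. (2026) recover latent actions up to a continuous bijection, whereas our code ambiguity is linear. We know of no earlier identification theorem for arbitrary noncommuting fields with hidden codes at unrestricted duration.

The dimension count behind our finite-data result is due to Sontag (2002). It shows that finitely many experiments distinguish whatever is distinguishable. Theorem 2 supplies the distinguishability. Other classical tools are credited where they are used.

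## 3 METHOD

### 3.1 OBSERVATIONS AND COMPETITORS

Let $D\subseteq\mathbb R^d$ be open and nonempty. A *dictionary* with $K$ fields is a linear map $a\mapsto Va=\sum_i a_iv_i$ from $\mathbb R^K$ to locally Lipschitz fields on $D$. We require each $Va$ to be complete, meaning that its trajectories exist in $D$ for all real times. Globally Lipschitz fields on $\mathbb R^d$, including ReLU and tanh networks, qualify. Write $e^{tX}$ for the flow of a field $X$, and

$$T_a=e^{Va}$$

for the endpoint map. Any other duration, known or not, is absorbed into the code $a$.

A *competitor* is a pair $(h,\widetilde V)$. Here $\widetilde V$ is a dictionary with $\widetilde K$ fields on an open set $\widetilde D\subseteq\mathbb R^{\tilde d}$, and $h:D\to\widetilde D$ is continuous and injective. The map $h$ stands for an unknown rendering followed by a learned encoder. We allow $\tilde d>d$, and the fields of $\widetilde V$ may be dependent. With $\widetilde T_b=e^{\widetilde Vb}$, a code $b$ *explains* $a$ if

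$$\widetilde T_b\circ h=h\circ T_a\quad\text{on }D. \tag{1}$$

This is zero endpoint loss in the competitor's coordinates. No regularity is imposed on the choice of $b$ for each $a$.

### 3.2 EXCITATION AND THE RESIDUAL GROUP

For $S\subseteq[K]=\{1,\dots,K\}$, let $E_S$ be the space of codes supported in $S$. The number of nonzero entries of $b$ is $\|b\|_0$.

Call $h$ *decodable* if each compact $Q\subset D$ has a constant $L$ with $|x-y|\le L|h(x)-h(y)|$ on $Q$. This holds whenever a locally Lipschitz decoder reconstructs the state. A set $A\subseteq E_S$ is *rich* if either

- $A$ has nonempty interior in $E_S$, or
- $A$ has positive Lebesgue measure in $E_S$ and $h$ is decodable.

A *design* is a family $\mathcal S=(S_r)_{r=1}^R$ of nonempty sets covering $[K]$. With $\mathcal I_i=\{r:i\in S_r\}$, the residual group of Anonymous (2026) is

$$
\begin{aligned}
\mathcal G_{\mathcal S}&=\{B\in GL(K):B(E_{S_r})=E_{S_r}\ \text{for all }r\}\\
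&=\{B\in GL(K):B_{ji}=0\ \text{whenever }\mathcal I_i\not\subseteq\mathcal I_j\}.
\end{aligned}\tag{2}
$$

The design is *separating* if $\mathcal I_i\not\subseteq\mathcal I_j$ for all $i\ne j$. Equivalently, $\mathcal G_{\mathcal S}$ contains only diagonal matrices.

## 4 WHEN DO ENDPOINTS IDENTIFY THE SHARED DIRECTIONS?

Take three fields that act two at a time. Short-time data give three planes, and their intersections are the generator lines. Endpoint data give three small curved patches of maps. These patches need not meet each other or come near the identity. The theorem says that they carry the same information as the planes.

**Theorem 1 (Residual gauge of pooled endpoints).** *Let $V$ be an injective dictionary, $\mathcal S$ a design, and $(h,\widetilde V)$ a competitor with $\widetilde K\le K$. Let each $A_r\subseteq E_{S_r}$ be rich. The following are equivalent.*

*(i) For every $r$, each $a\in A_r$ is explained by some $b$ with $\|b\|_0\le|S_r|$.*

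*(ii) $\widetilde K=K$, and there are $B\in\mathcal G_{\mathcal S}$ and a permutation matrix $\Pi$ such that*

$$\widetilde T_b\circ h=h\circ T_{B\Pi b}\qquad\text{for all }b\in\mathbb R^K. \tag{3}$$

*Consequently, the fields are identified through $h$ up to scaling and permutation if and only if the design is separating. If the codes in (i) lie in $E_{S_r}$, one can take $\Pi=I$.*

**Remark (What has been removed).** For $h=\mathrm{Id}$, Eq. (3) says $\widetilde V=VB\Pi$. For differentiable $h$, it says that $\widetilde V$ is the pushforward of $VB\Pi$ along $h$. The earlier theorem assumes $\widetilde V(E_{S_r})=V(E_{S_r})$, which implies (i) with $h=\mathrm{Id}$. For fields with complete flows, its uniqueness statement is therefore a special case. Condition (i) uses no velocities, and does not ask transitions from one group to share a support in the competitor. Equation (3) also covers unobserved codes, including reversals and combinations across groups.

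The main step concerns a single support.

**Theorem 2 (Rigidity of time-one maps).** *Let a dictionary $V$ be injective on $E_S$, where $s=|S|\ge1$. Let $(h,\widetilde V)$ be a competitor with $k\le s$ fields that explains every code in a rich subset of $E_S$. Then $k=s$, and there is a linear isomorphism $\Lambda:\mathbb R^s\to E_S$ with*

$$\widetilde T_b\circ h=h\circ T_{\Lambda b}\qquad\text{for all }b\in\mathbb R^s.$$

**Remark (Why aliasing does not survive).** The competitor has no dimension to spare. It must use a positive-measure set of its own codes, and hence many codes on a common ray. Their endpoint maps commute, so the corresponding true maps commute too. Away from exceptional resonant codes, differentiating this relation produces a true field that generates the competitor's entire ray. Appendices A.1–A.3 give the proof.

The support sizes need not be known. Let $\mu=\sum_r\pi_r\mu_r$, where $\pi_r>0$ and $\mu_r$ is a probability law with a density on $E_{S_r}$. Let $c(a)$ be the least $\|b\|_0$ among codes explaining $a$, with $c(a)=\infty$ if there is none.

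**Corollary 1 (Sparsest explanation).** *Let $V$ be injective, $h$ decodable, $\widetilde K\le K$, and $a\sim\mu$. Then $c(a)\ge\|a\|_0$ almost surely. Moreover, $\mathbb E\,c(a)=\mathbb E\|a\|_0$ if and only if Theorem 1(ii) holds.*

### 4.1 FINITELY MANY TRANSITIONS AND STATES

Now let $D$ be connected, and let $V$ be injective and real-analytic. An *analytic class* consists of maps $h_\theta:D\to\widetilde D$ and dictionaries $\widetilde V_\theta$ with $\widetilde K\le K$ fields. Both are jointly real-analytic in the state and in $\theta$, which ranges over an open subset of $\mathbb R^p$.

Group $r$ contributes $n_r$ transitions. Transition $j$, from group $r(j)$, has a code $a_j\in E_{S_{r(j)}}$ and source states $x_{j,0},\dots,x_{j,s_j}$, where $s_j=|S_{r(j)}|$. All codes and states are independent, and each has a density. An *exact fit* is a parameter $\theta$ with decodable $h_\theta$, together with codes $b_j$, such that

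$$e^{\widetilde V_\theta b_j}\big(h_\theta(x_{j,l})\big)=h_\theta\big(T_{a_j}(x_{j,l})\big)\qquad\text{for all }j,l. \tag{4}$$

**Theorem 3 (Finite-data identification).** *Let $s=\max_r|S_r|$. Almost surely, Theorem 1(ii) holds for every exact fit that meets either of these conditions:*

*(a) $n_r\ge p+1$ for all $r$, and $\|b_j\|_0\le s_j$ for all $j$;*

*(b) $n_r\ge sp+1$ for all $r$, and $\sum_j\|b_j\|_0\le\sum_js_j$.*

**Remark (What the learner must know).** With supports of equal size, (a) uses only that size. If the class contains the true model, every exact fit of least total sparsity satisfies the inequality in (b). Neither case bounds the weights or the fitted codes.

### 4.2 TESTING THE PREMISES

Short-time identification needs only codes that span each $E_{S_r}$. Endpoints need more, even for analytic fields in known coordinates.

**Proposition 1 (Boundaries of identification).** *Each of the following occurs with $h=\mathrm{Id}$ and injective analytic dictionaries.*

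*(a) For every $K$, a competitor with $K$ fields explains every $a$ with $|a|\in2\pi\mathbb Z$ by $b=a$, although $\operatorname{im}\widetilde V\cap\operatorname{im}V=\{0\}$.*

*(b) For every $K$, a competitor with $K+1$ fields explains every $a$ with $\|b\|_0\le\|a\|_0+1$, although $\operatorname{im}\widetilde V\cap\operatorname{im}V=\{0\}$. For the codes of the design $\{1\},\{2\},\{3\}$, this also occurs with $\widetilde K=K=3$.*

*(c) For every $p\ge1$, there is a $p$-parameter analytic class containing a two-field $V$ with this property. For almost every choice of $p$ codes in $(0,\infty)^2$, a member with a different span explains them all by $b=a$.*

*(d) For every $s$, there are two $s$-field dictionaries with different spans, and sampling densities, for which any number of transitions from the first, observed at $s$ states each, is fitted exactly by the second.*

Part (a) shows that richness cannot be replaced by spanning, or by Hausdorff dimension $|S_r|-1$. Part (b) shows that $k\le s$ is sharp in Theorem 2. This failure has no short-time counterpart, since a model that matches spanning velocities contains the true fields in its span. Parts (c) and (d) show that both counts in Theorem 3(a) are optimal as bounds valid for all analytic classes.

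## 5 LIMITATIONS

The results concern exact, paired endpoints. They give no noise rate or optimization guarantee, and do not cover unpaired populations or lossy encoders. Flows must be complete. Theorems 1 and 2 use endpoints on all of $D$, and the reduction to finitely many states uses analyticity. We do not claim that the count in Theorem 3(b) is optimal.

The encoder itself is not identified, because any smooth change of coordinates gives an equivalent model. An individual code also stays ambiguous when the true system has $T_a=T_{a'}$ for some $a\ne a'$.

## 6 CONCLUSION

Rich families of endpoints determine shared generators as precisely as grouped initial velocities do. Long durations, missing group labels, and unknown coordinates add only a permutation to the ambiguity of the codes' basis. What matters is that the codes vary in every active direction and that the fitted model has no active field to spare.

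## A PROOFS AND COUNTEREXAMPLES

We begin with the calculus of Lipschitz flows and show that resonant codes are exceptional. Theorems 2, 1, and 3 follow in that order, and the counterexamples come last.

In Appendices A.1–A.3, $W$ is an $s$-dimensional space of complete, locally Lipschitz fields on $D$, with a Euclidean norm. Juxtaposition of maps denotes composition, and $\nabla$ is the state Jacobian.

### A.1 FLOW IDENTITIES FOR LIPSCHITZ FIELDS

The statements here are classical for smooth fields: convergence of Euler's method, the Lie–Trotter formula, and the Alekseev–Gröbner formula. Commutation of Lipschitz flows is studied by Rampazzo & Sussmann (2007). We prove the versions we need.

By Gronwall's inequality, $(X,t,x)\mapsto e^{tX}x$ is locally Lipschitz on $W\times\mathbb R\times D$. The inverse of $e^{tX}$ is $e^{-tX}$. For bounded $(X,t)$, the flow maps are therefore uniformly bi-Lipschitz on each compact set. They preserve null sets and are differentiable almost everywhere. Their Jacobians and inverse Jacobians are locally bounded, and the chain rule holds almost everywhere.

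**Lemma 1 (Euler limits).** *Let $Z\in W$, let $\delta_n>0$ tend to zero, and let $k_n:D\to D$ satisfy $k_n(x)=x+\delta_nZ(x)+o(\delta_n)$ uniformly on compact sets. If integers $m_n\ge0$ satisfy $m_n\delta_n\to t$, then $k_n^{m_n}(x)\to e^{tZ}x$ for every $x$.*

*Proof.* Let $Q\subset D$ be a closed $\rho$-neighborhood of the trajectory of $x$ over $[0,t+1]$. On $Q$, for large $n$, the map $e^{\delta_nZ}$ is $e^{L\delta_n}$-Lipschitz and $|k_n-e^{\delta_nZ}|\le\eta_n\delta_n$, where $\eta_n\to0$. The errors $\varepsilon_j=|k_n^j(x)-e^{j\delta_nZ}x|$ obey $\varepsilon_{j+1}\le e^{L\delta_n}\varepsilon_j+\eta_n\delta_n$ while $\varepsilon_j\le\rho$. For large $n$, induction gives $\varepsilon_j\le\eta_n(t+1)e^{L(t+1)}<\rho$ for all $j\le m_n$. □

For a competitor $(h,\widetilde V)$, write $Y\sim Z$ if $e^{tY}h=he^{tZ}$ for all real $t$. Since flows are invertible, it suffices to check $t\ge0$.

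**Lemma 2 (Related fields).** *The pairs $(Y,Z)\in\operatorname{im}\widetilde V\times W$ with $Y\sim Z$ form a linear subspace. If $0\sim Z$, then $Z=0$.*

*Proof.* Closure under scaling is immediate. Suppose $Y_i\sim Z_i$ for $i=1,2$. For $t>0$,

$$\big(e^{tY_1/n}e^{tY_2/n}\big)^nh=h\big(e^{tZ_1/n}e^{tZ_2/n}\big)^n.$$

Apply Lemma 1 on each side and use continuity of $h$ to get $Y_1+Y_2\sim Z_1+Z_2$. The last claim follows from injectivity of $h$. □

For a locally integrable field $Z$, define its pullback and averaged pullback by

$$U_t^XZ=(\nabla e^{tX})^{-1}\,(Z\circ e^{tX}),\qquad \Phi^XZ=\int_0^1U_t^XZ\,dt.$$

Each $U_t^X$ is a continuous linear operator on $L^1_{\mathrm{loc}}$, and $U^X_{t+u}=U_t^XU_u^X$.

**Lemma 3 (Differentiating the endpoint).** *Let $Q\subset D$ be compact.*

*(a) The maps $(X,t)\mapsto\nabla e^{tX}$ and $(X,t,Z)\mapsto U_t^XZ$, with $X,Z\in W$, are continuous into $L^1(Q)$.*

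*(b) The map $X\mapsto e^X$ is $C^1$ from $W$ to $L^1(Q)$, with derivative $Z\mapsto(\nabla e^X)\Phi^XZ$.*

*(c) If $X,Z\in W$ and $U_t^XZ=Z$ for all $t$, then $e^{X+\delta Z}=e^Xe^{\delta Z}$ for all $\delta$.*

*Proof.* If $X_n\to X$ and $G$ is locally bounded and measurable, then

$$G\circ e^{tX_n}\to G\circ e^{tX}\quad\text{in }L^1(Q). \tag{5}$$

For continuous $G$, this follows from uniform convergence of the flows. The bi-Lipschitz bounds give $\|G\circ e^{tX_n}\|_{L^1(Q)}\le L\|G\|_{L^1(Q')}$ for a fixed compact $Q'$. Approximation in $L^1(Q')$ then gives the general case.

(a) Both maps depend on $(X,t)$ only through $tX$, so it suffices to vary $X$ at $t=1$. Differentiating the integral equation of the flow in the sense of distributions gives

$$\nabla e^{tX}=I+\int_0^t(\nabla X\circ e^{uX})\,\nabla e^{uX}\,du.$$

As $W$ is finite-dimensional, $X_n\to X$ implies $\nabla X_n\to\nabla X$ in $L^\infty_{\mathrm{loc}}$. By Eq. (5), $\nabla X_n\circ e^{uX_n}\to\nabla X\circ e^{uX}$ in $L^1(Q)$, with a uniform bound. Gronwall's inequality applied to $\|\nabla e^{tX_n}-\nabla e^{tX}\|_{L^1(Q)}$ proves the first claim. The inverse Jacobians are uniformly bounded, so they converge too. This proves the second claim.

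(b) Put $X'=X+\varepsilon Z$ and $F(t,y)=e^{(1-t)X}y$. The map $F$ is locally Lipschitz and constant along the curves $(t,e^{tX}x)$. Hence $\partial_tF+(\nabla F)X=0$ wherever $F$ is differentiable. The map $(t,x)\mapsto(t,e^{tX'}x)$ is locally bi-Lipschitz. So, for almost every $x$, the chain rule applies to $F(t,e^{tX'}x)$ at almost every $t$. Integrating gives

$$e^{X'}x-e^Xx=\varepsilon\int_0^1G_t(e^{tX'}x)\,dt,\qquad G_t=(\nabla e^{(1-t)X})Z.$$

By Eq. (5) and dominated convergence, the difference quotient tends in $L^1(Q)$ to $\int_0^1G_t\circ e^{tX}dt$. The chain rule gives $G_t\circ e^{tX}=(\nabla e^X)U_t^XZ$. These directional derivatives are continuous in $X$ by (a), so the map is $C^1$.

(c) Fix $t$ and put $\phi=e^{tX}$. At almost every point, $\phi$ is differentiable and $(\nabla\phi)Z=Z\circ\phi$. By Fubini's theorem, for almost every $x$ this holds at $e^{uZ}x$ for almost every $u$. The locally Lipschitz curve $u\mapsto\phi(e^{uZ}x)$ is then a trajectory of $Z$. Thus the two flows commute at almost every point, and everywhere by continuity. It follows that $t\mapsto e^{tX}e^{t\delta Z}$ is a one-parameter group. Its orbits have velocity $X+\delta Z$ at time zero, and hence at all times. □

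### A.2 RESONANT CODES

Define the subspaces

$$\mathcal C(X)=\{Z\in W:U_t^XZ=Z\ \text{for all }t\},$$

$$\mathcal N(X)=\{Z\in W:U_1^X\Phi^XZ=\Phi^XZ\}=\Big\{Z\in W:\int_1^2U_t^XZ\,dt=\int_0^1U_t^XZ\,dt\Big\}.$$

Clearly $\mathcal C(X)\subseteq\mathcal N(X)$. Call $X$ *regular* if they are equal, and *resonant* otherwise. The space $W$ need not be invariant under pullback, so we do not use its eigenvalues. We use instead the familiar device of separating incommensurable periods by difference operators.

**Lemma 4 (Resonance is exceptional).** *The regular fields form a Borel set of full measure that contains a dense open subset of $W$.*

*Proof.* Fix $X$. We first show that $\tau X$ is regular for all but countably many $\tau>0$. Otherwise there are $\tau_0,\dots,\tau_s>0$ with pairwise irrational ratios, and fields $Z_j\in\mathcal N(\tau_jX)\setminus\mathcal C(X)$. These $s+1$ fields are dependent. After renumbering, $Z_0=\sum_{j\ge1}c_jZ_j$.

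For a continuous, compactly supported test field $\psi$, put

$$f_j(t)=\int_D\langle U_t^XZ_j,\psi\rangle\,dx,\qquad \Delta_jf(t)=f(t+\tau_j)-f(t).$$

Each $f_j$ is continuous. Apply $U_t^X$ to the identity defining $\mathcal N(\tau_jX)$ and pair with $\psi$. This gives

$$\int_t^{t+\tau_j}\Delta_jf_j(u)\,du=0\qquad\text{for all }t.$$

Hence $\Delta_jf_j$ is $\tau_j$-periodic with mean zero. In particular $\Delta_j^2f_j=0$, so the operator $\mathcal L=\prod_{j\ge1}\Delta_j^2$ annihilates $f_0=\sum_{j\ge1}c_jf_j$.

On continuous $\tau_0$-periodic functions, $\mathcal L$ multiplies the $m$th Fourier coefficient by

$$\prod_{j\ge1}\big(e^{2\pi\mathrm im\tau_j/\tau_0}-1\big)^2,$$

which is nonzero for $m\ne0$. Among such functions it annihilates only constants. Applying this to $\Delta_0f_0$, which has mean zero, gives $\Delta_0f_0=0$. So $f_0$ is itself $\tau_0$-periodic, and therefore constant. Since $\psi$ was arbitrary, $Z_0\in\mathcal C(X)$, a contradiction.

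By Lemma 3(a), the relations $Z\in\mathcal C(X)$ and $Z\in\mathcal N(X)$ are closed in $W\times W$. Taking limits of orthonormal bases shows that both dimensions are upper semicontinuous in $X$. The resonant set is thus Borel. It meets each ray in a countable set, so it is null by polar integration.

Finally, take any nonempty open set. Restrict first to the open subset where $\dim\mathcal N$ is smallest, and then to the open subset of that where $\dim\mathcal C$ is smallest. Both dimensions are constant on the resulting set. It contains a regular field, so all its fields are regular. □

**Lemma 5 (Local inversion).** *Each regular $X$ has a neighborhood $O$, a compact $Q\subset D$, and a constant $L$ such that*

$$\|X'-X''\|\le L\sup_Q|e^{X'}-e^{X''}|\qquad\text{for }X',X''\in O. \tag{6}$$

*Proof.* If $Z\in W$ and $\Phi^XZ=0$, then $Z\in\mathcal N(X)=\mathcal C(X)$, so $Z=\Phi^XZ=0$. As $Q$ exhausts $D$, the kernels of the derivative in Lemma 3(b) therefore decrease to zero. By finite dimensionality, one of them is zero. A $C^1$ map on a finite-dimensional space is bi-Lipschitz near a point where its derivative is injective. Bounding the $L^1(Q)$ norm by the supremum gives Eq. (6). □

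### A.3 PROOF OF THEOREM 2

Put $W=V(E_S)$ and identify each code $a\in E_S$ with the field $Va$. The first lemma recovers a generator from nearby endpoints on one ray of the competitor. Its last step follows the classical proof of the closed-subgroup theorem.

**Lemma 6 (Recovering a ray).** *Let $X\in W$ be regular and $Y\in\operatorname{im}\widetilde V$. Suppose $\epsilon_n>0$, $\epsilon_n\to0$, $X_n\to X$ in $W$, and*

$$e^Yh=he^X,\qquad e^{(1+\epsilon_n)Y}h=he^{X_n}.$$

*Then $Y$ is related by $\sim$ to a field in $W$.*

*Proof.* Write $g=e^X$, $g_n=e^{X_n}$, and $k_n=g^{-1}g_n$. Both $hgg_n$ and $hg_ng$ equal $e^{(2+\epsilon_n)Y}h$. Also $hg^{-1}=e^{-Y}h$. Since $h$ is injective,

$$g_ng=gg_n,\qquad hk_n^m=e^{m\epsilon_nY}h\quad(m\ge0). \tag{7}$$

If $X_n=X$ infinitely often, take $m=\lfloor t/\epsilon_n\rfloor$ along those indices to get $Y\sim0$. Otherwise, pass to a subsequence with $X_n=X+\delta_nZ_n$, where $\delta_n>0$, $\|Z_n\|=1$, and $Z_n\to Z$.

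By Lemma 3(b), along a further subsequence,

$$(g_n-g)/\delta_n\to w:=(\nabla g)\Phi^XZ\quad\text{almost everywhere on }D.$$

For almost every $x$, this convergence holds at both $x$ and $g(x)$, and $g$ has an invertible derivative at both points. Subtract $g(g(x))$ from $g_n(g(x))=g(g_n(x))$, divide by $\delta_n$, and take the limit:

$$w(g(x))=\nabla g(g(x))\,w(x).$$

Cancelling $\nabla g(g(x))$ gives $(\Phi^XZ)(g(x))=\nabla g(x)(\Phi^XZ)(x)$. This says $Z\in\mathcal N(X)$. By regularity, $Z\in\mathcal C(X)$.

Lipschitz dependence on the field and Lemma 3(c) now give

$$g_n=e^{X+\delta_nZ}+o(\delta_n)=g\,e^{\delta_nZ}+o(\delta_n)$$

uniformly on compact sets. Since $g^{-1}$ is locally Lipschitz, $k_n=\mathrm{Id}+\delta_nZ+o(\delta_n)$ in the same sense.

Pass to a subsequence with $\delta_n/\epsilon_n\to c\in[0,\infty]$, and fix $t\ge0$. If $c=\infty$, take $m=\lfloor t/\delta_n\rfloor$ in Eq. (7). Then $m\epsilon_n\to0$, and Lemma 1 gives $he^{tZ}=h$. As $t$ was arbitrary, this contradicts $\|Z\|=1$. So $c$ is finite. Taking $m=\lfloor t/\epsilon_n\rfloor$ gives $he^{tcZ}=e^{tY}h$. Hence $Y\sim cZ$. □

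The second lemma shows that the competitor must use a positive-measure set of codes. Its topological case adapts the polynomial-approximation proof of invariance of domain (Kulpa, 1998).

**Lemma 7 (No spare dimension).** *Let $A\subset W$ be a compact set on which Eq. (6) holds. Suppose that $A$ is a closed ball, or that $A$ has positive measure and $h$ is decodable. Let a competitor with $k\le s$ fields explain every element of $A$. Let $\Gamma\subseteq\mathbb R^k$ be the set of codes that explain some element of $A$. Then $k=s$, and $\Gamma$ is closed with positive measure. Each $b\in\Gamma$ explains a unique $\xi(b)\in A$, and $\xi$ is continuous.*

*Proof.* Uniqueness follows from Eq. (6) and injectivity of $h$. Relation (1) is closed and $A$ is compact. Hence $\Gamma$ is closed, and $\xi:\Gamma\to A$ is continuous and onto.

It suffices to find a locally Lipschitz map from $\Gamma$ to $W$ whose image has positive measure. Indeed, such an image is null if $k<s$, or if $k=s$ and $\Gamma$ is null.

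If $h$ is decodable, $\xi$ is such a map. The points $e^Xx$ with $X\in A$ and $x\in Q$ lie in one compact set. Equation (6) and decodability therefore give

$$\|\xi(b)-\xi(b')\|\le L'\sup_{h(Q)}|\widetilde T_b-\widetilde T_{b'}|.$$

The right side is $O(|b-b'|)$ for bounded $b,b'$.

Suppose instead that $A$ is a ball of radius $\rho$. The coordinates of the maps $X\mapsto h(e^Xx)$, for $x\in D$, are continuous and separate the points of $A$. By the Stone–Weierstrass theorem, there are states $x_1,\dots,x_m$ and a $W$-valued polynomial $F$ such that

$$f(X)=F\big(h(e^Xx_1),\dots,h(e^Xx_m)\big)$$

satisfies $\|f(X)-X\|\le\rho/2$ on $A$. For $y$ within $\rho/2$ of the center, the map $X\mapsto y+X-f(X)$ sends $A$ into itself. Brouwer's fixed-point theorem gives $y\in f(A)$. Thus the locally Lipschitz map

$$b\mapsto F\big(\widetilde T_bh(x_1),\dots,\widetilde T_bh(x_m)\big)$$

sends $\Gamma$ onto $f(A)$, which contains a ball. □

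*Proof of Theorem 2.* We first choose a compact set $A$ of regular, explained fields to which Lemma 7 applies. If the rich set has interior, Lemmas 4 and 5 give a small closed ball. Otherwise, cover the regular fields by countably many neighborhoods from Lemma 5. In one of them the regular part of the rich set has positive measure, and we take a compact subset of positive measure. Lemma 7 gives $k=s$, together with $\Gamma$ and $\xi$.

By Lemma 2, the set

$$H=\{b\in\mathbb R^s:\widetilde Vb\sim Z\text{ for some }Z\in W\}$$

is a linear subspace. Suppose $b\in\Gamma$ and $(1+\epsilon_n)b\in\Gamma$ for positive $\epsilon_n\to0$. Lemma 6, with $X=\xi(b)$ and $X_n=\xi((1+\epsilon_n)b)$, gives $b\in H$.

Each point of $\Gamma\setminus H$ is therefore followed on its ray by an open interval disjoint from $\Gamma$. Distinct points give disjoint intervals, so each ray contains only countably many such points. The Borel set $\Gamma\setminus H$ is thus null. It follows that $H$ has positive measure, and so $H=\mathbb R^s$.

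Lemma 2 now gives a linear map $\Lambda:\mathbb R^s\to W$ with $\widetilde Vb\sim\Lambda b$ for all $b$. For $b\in\Gamma$, injectivity of $h$ yields $e^{\Lambda b}=e^{\xi(b)}$. So the identity encoder and a basis of $\operatorname{im}\Lambda$ form a competitor that explains $A$. A second use of Lemma 7 gives $\operatorname{rank}\Lambda=s$. □

### A.4 PROOF OF THEOREM 1 AND COROLLARY 1

For completeness, we recall why the two sets in Eq. (2) agree. An invertible $B$ preserves $E_{S_r}$ exactly when $B_{ji}=0$ for all $i\in S_r$ and $j\notin S_r$. Combining these conditions over $r$ gives the zero pattern. If $\mathcal I_i\subseteq\mathcal I_j$ for some $i\ne j$, the group contains the shear $I+e_je_i^\top$. Otherwise it is diagonal.

*Proof of Theorem 1.* If (ii) holds, $b=\Pi^{-1}B^{-1}a$ explains $a\in E_{S_r}$ and has at most $|S_r|$ nonzero entries.

Assume (i) and fix $r$. For each $S'\subseteq[\widetilde K]$ with $|S'|\le|S_r|$, consider the codes in $E_{S_r}$ explained by some $b\in E_{S'}$. This set is a projection of a closed set, so it is a countable union of compact sets. These finitely many sets cover $A_r$. One of them is rich, by Baire's theorem or by subadditivity of measure. Call its support $S_r'$. If the codes in (i) lie in $E_{S_r}$, we may take $S'_r=S_r$. Theorem 2 gives an isomorphism $\Lambda_r:E_{S'_r}\to E_{S_r}$ with $\widetilde Vb\sim V\Lambda_rb$.

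Apply Lemma 2 with $W=\operatorname{im}V$. Since $V$ is injective, $\{(b,a):\widetilde Vb\sim Va\}$ is the graph of a linear map $M$ defined on a subspace of $\mathbb R^{\widetilde K}$. It extends every $\Lambda_r$, so it is onto $\mathbb R^K$ by coverage. As $\widetilde K\le K$, we obtain $\widetilde K=K$ and

$$M\in GL(K),\qquad M(E_{S'_r})=E_{S_r}\quad\text{for all }r.$$

Taking intersections gives $|\bigcap_{r\in J}S'_r|=|\bigcap_{r\in J}S_r|$ for every $J\subseteq[R]$. By inclusion–exclusion, each incidence pattern occurs equally often in the two families. Hence some permutation matrix $\Pi$ maps $E_{S'_r}$ onto $E_{S_r}$ for all $r$. We can take $\Pi=I$ when $S'_r=S_r$ for all $r$. Then $B=M\Pi^{-1}\in\mathcal G_{\mathcal S}$, which proves (ii).

For a separating design, $B$ is diagonal. For any other design, a shear $B\in\mathcal G_{\mathcal S}$ gives a competitor $(\mathrm{Id},VB)$ that satisfies (i) and has different generator lines. □

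*Proof of Corollary 1.* The sets $\{c\le k\}$ are countable unions of compact sets, so $c$ is measurable. By Theorem 2, applied to each support of size less than $|S_r|$, we have $c(a)\ge|S_r|=\|a\|_0$ for almost every $a\in E_{S_r}$. If the expectations agree, then $c=|S_r|$ almost surely under each $\mu_r$. This gives (i) on sets of positive measure, and hence (ii). Conversely, (ii) gives $c\le|S_r|$ on $E_{S_r}$. □

### A.5 PROOF OF THEOREM 3

We use standard facts about sets definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$ (van den Dries & Miller, 1996; van den Dries, 1998, Chapter 4).

- Definable sets are closed under Boolean operations, products, and projections. They include the zero set, within a compact box, of a map analytic near that box.
- A definable subset of $\mathbb R^q$ is null exactly when its dimension is less than $q$. Dimension is additive under products and does not increase under projection.
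- In a definable family over $\mathbb R^m$, the parameters with a given fiber dimension form a definable set. If all fibers have dimension at most $e$, the total set has dimension at most $m+e$.

Call a set *tame* if it is a countable union of definable sets. Zero sets of analytic maps on open sets are tame, and so are their projections. The next lemma is the dimension count of Sontag (2002), in a form that allows hidden codes.

**Lemma 8 (Counting coincidences).** *Let $\mathcal Z_j\subseteq\mathbb R^m\times\mathbb R^{q_j}$ be tame for $j=0,\dots,m$. For almost every $(\omega_0,\dots,\omega_m)$, there is no $\theta\in\mathbb R^m$ such that, for every $j$, the fiber $(\mathcal Z_j)_\theta$ is null and contains $\omega_j$.*

*Proof.* Subsets of null fibers are null, so by countability we may assume each $\mathcal Z_j$ is definable. Restrict $\theta$ to the definable set where all fibers are null. The tuples $(\theta,\omega_0,\dots,\omega_m)$ in question have dimension at most $m+\sum_j(q_j-1)<\sum_jq_j$. Their projection is null. □

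*Proof of Theorem 3.* Flows of analytic fields are jointly analytic in the state and the parameters. For a group $r$ and a support $S'$ with $|S'|\le|S_r|$, let $\mathcal Z_{r,S'}$ consist of the tuples

$$(\theta,a,x_0,\dots,x_{|S_r|}),\qquad a\in E_{S_r},$$

for which some $b\in E_{S'}$ satisfies Eq. (4) at the listed states. This set is tame.

Call $(\theta,r,S')$ *spurious* if the codes $a\in E_{S_r}$ for which some $b\in E_{S'}$ satisfies Eq. (1) form a null set. We claim that the fiber $(\mathcal Z_{r,S'})_\theta$ is then null. Fix $a$ outside that null set. For every $b\in E_{S'}$, the two sides of Eq. (1) are distinct analytic maps on the connected set $D$. They agree only on a null set. Apply Lemma 8 with $b$ as the parameter and $m=|S'|\le|S_r|$. It shows that almost every tuple of states is matched by no $b\in E_{S'}$. Fubini's theorem proves the claim.

Now apply Lemma 8 with $m=p$ to each choice of $p+1$ transitions and their supports. There are finitely many choices, and the sample has a joint density. Almost surely, then, every exact fit has at most $p$ *spurious transitions*. These are the $j$ for which $\|b_j\|_0\le s_j$ and $(\theta,r(j),\operatorname{supp}b_j)$ is spurious.

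Consider any other transition with $\|b_j\|_0\le s_j$. Its support explains a positive-measure subset of $E_{S_{r(j)}}$, and $h_\theta$ is decodable. By Theorem 2, $\|b_j\|_0=s_j$ and this support explains all of $E_{S_{r(j)}}$. In that case, say that group $r(j)$ is *recovered*. If all groups are recovered, Theorem 1 gives (ii).

Under (a), each group has a transition that is not spurious, so each group is recovered.

Under (b), note first that almost surely no exact fit has $b_j=0$. That would force $T_{a_j}(x_{j,0})=x_{j,0}$, and $(a,x)\mapsto T_a(x)-x$ is a nonzero analytic map on $E_{S_r}\times D$. Suppose group $r$ is not recovered, and let $u\le p$ be the number of spurious transitions. The excess $\|b_j\|_0-s_j$ is at least $1-s$ for spurious transitions. It is at least $1$ for the other transitions of group $r$, and at least $0$ for the rest. Thus

$$\sum_j\big(\|b_j\|_0-s_j\big)\ge(n_r-u)-u(s-1)\ge n_r-sp>0,$$

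contradicting (b). □

### A.6 PROOF OF PROPOSITION 1

For $c\in\mathbb R^m$, let

$$J(c)=\begin{pmatrix}0&-c^\top\\c&0\end{pmatrix}\in\mathbb R^{(m+1)\times(m+1)}.$$

This matrix generates a planar rotation of speed $|c|$. Hence $e^{J(c)}=I$ when $|c|\in2\pi\mathbb Z$.

**(a) Codes on spheres.** On $\mathbb R^K\times\mathbb R^{K+1}$, put

$$(Va)(x,y)=(a,0),\qquad(\widetilde Vb)(x,y)=(b,J(b)y).$$

Then $\widetilde T_a=T_a$ whenever $|a|\in2\pi\mathbb Z$. The spans meet only in zero because $J$ is injective.

**(b) One spare field.** On $\mathbb R^K\times\mathbb R^{K+2}$, keep $Va=(a,0)$ and put $\widetilde V(b,\beta)=(b,J(b,\beta)y)$. Given $a$, choose $\beta$ with $|(a,\beta)|\in2\pi\mathbb Z$. Then $(a,\beta)$ explains $a$, and again the spans meet only in zero.

For the second example, take unit vectors $u_1,u_2,u_3\in\mathbb R^3$ with pairwise inner products $1/2$. They are independent. For $\{j,k,l\}=\{1,2,3\}$, the orthogonal projector onto $\operatorname{span}(u_j,u_k)$ is

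$$P_l=\tfrac43(u_ju_j^\top+u_ku_k^\top)-\tfrac23(u_ju_k^\top+u_ku_j^\top).$$

On $\mathbb C^3\cong\mathbb R^6$, let $v_l(z)=\mathrm iP_lz$ and $\tilde v_j(z)=\mathrm iu_ju_j^\top z$. These six fields are independent because the nine matrices $u_ju_k^\top$ are. Given $a,q\in\mathbb R$, put

$$H=(a+q)u_ju_j^\top+(a-q)u_ku_k^\top.$$

This symmetric matrix vanishes on $\ker P_l$. On $\operatorname{im}P_l$ it has trace $2a$ and determinant $\frac34(a^2-q^2)$, so its eigenvalues there are $a\pm\frac12\sqrt{a^2+3q^2}$. Choose $q$ with $\sqrt{a^2+3q^2}\in4\pi\mathbb Z$. Then $e^{\mathrm iH}=e^{\mathrm iaP_l}$. Thus two competitor fields explain each pure intervention, at every strength.

**(c) Only $p$ transitions.** Let $D=\mathbb R^2\times(\mathbb R^2\setminus\{0\})$, and let $Va$ translate the first factor by $a$. Write $\varphi$ for the polar angle in the second factor, and $w=2+\cos\varphi$. For polynomials $q_2,\dots,q_p$ to be chosen, define

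$$\widetilde V_\theta b=Vb+\sigma_\theta(b,\varphi)\,\partial_\varphi,\qquad
\sigma_\theta(b,\varphi)=\theta_1(b_1+b_2w)+b_1\sum_{l=2}^p\theta_lq_l(w).$$

These fields are analytic and complete, and $\widetilde V_0=V$. For $a\in(0,\infty)^2$ and $\theta$ near $e_1$, the angular motion has period

$$\tau(\theta,a)=\int_0^{2\pi}\frac{d\varphi}{\sigma_\theta(a,\varphi)}.$$

At $\theta=e_1$, the derivative in $\theta_1$ is nonzero. The derivative in $\theta_l$, for $l\ge2$, is $-(\Psi q_l)(a)$, where

$$(\Psi q)(a)=a_1\int_0^{2\pi}\frac{q(w)}{(a_1+a_2w)^2}\,d\varphi.$$

The map $\Psi$ is injective on polynomials. Indeed, if $\Psi q=0$, set $a_1=1$ and expand at $a_2=0$. This gives $\int q(w)w^m\,d\varphi=0$ for all $m$, so $\int q(w)^2d\varphi=0$. We can therefore choose the $q_l$ so that the $p$ derivatives are linearly independent analytic functions of $a$.

Their evaluation determinant at $p$ codes $a^{(1)},\dots,a^{(p)}$ is a nonzero analytic function, so it is nonzero almost everywhere. For such codes, the map

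$$\theta\mapsto\big(1/\tau(\theta,a^{(j)})\big)_{j=1}^p$$

is a local diffeomorphism at $e_1$. It is positively homogeneous of degree one. Its image thus contains an open cone, and hence a point of $\mathbb Z^p$. At the corresponding $\theta$, each of the $p$ angular flows makes a whole number of turns in unit time. So $\widetilde T_{a^{(j)}}=T_{a^{(j)}}$ on $D$. Since $\theta_1>0$, the field $\widetilde V_\theta e_2$ is not a translation, and the spans differ.

**(d) Only $s$ states.** On $\mathbb R$, let $v_i(x)=x^{i-1}e^{-x^2}$ and $\tilde v_i(x)=x^{i-1}e^{-2x^2}$ for $i\in[s]$. Their spans differ. Fix distinct states $x_1^0,\dots,x_s^0$. The equations

$$\widetilde T_b(x_l)=T_a(x_l),\qquad l\in[s],$$

hold at $a=b=0$ and $x=x^0$. There, their Jacobian in $b$ is a Vandermonde matrix with rescaled rows, so it is invertible. By the implicit function theorem, they have a solution $b$ for every $(a,x_1,\dots,x_s)$ in a product neighborhood of $(0,x^0)$. Any densities supported in the factors of that neighborhood give the claim. □
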